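# Computing Correlated Choice Probabilities in the Cross Moment Model at a Global Accelerated Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross Moment (CMM) model assigns choice probabilities to $n$ alternatives using only the mean and the covariance matrix of their utilities. Ahipasaoglu, Li and Natarajan expressed these probabilities as the maximizer of a concave function over the unit simplex, and proved that gradient ascent converges linearly near the maximizer. Both the neighborhood and the rate in their result deteriorate with the smallest choice probability. We remove this dependence for every positive definite covariance matrix. Our rates depend only on a parameter $\kappa$ that is at most twice the condition number of that matrix. A mirror ascent method converges from every interior starting point at the rate $1-1/(5\sqrt\kappa)$. An accelerated method, started at an explicit point, finds the choice probabilities to $\ell_1$ error $\epsilon$ with
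$$O\big(\kappa^{1/4}\log^2\kappa\,[\log^2(n\kappa)+\log(1/\epsilon)]\big)$$
gradient evaluations, whatever the mean utilities are. The proofs rest on an extension of the perturbation function to the positive orthant whose partial derivatives are decreasing and convex along nonnegative directions. The results assume exact arithmetic, and the constants in the accelerated bound are large.

## 1 Introduction

An agent picks the best of $n\ge2$ alternatives, whose random utilities $\tilde u_1,\dots,\tilde u_n$ have mean $\mu$ and covariance matrix $\Sigma$. We study the work needed to compute the probability of each choice. When $n$ is large, some of these probabilities are necessarily small, so a useful guarantee should not degrade as they approach zero.

*Notation: We write $e$ for the vector of ones, $e_i$ for the unit vectors and $\Delta_{n-1}$ for the unit simplex in $\mathbb R^n$. Inequalities, minima and square roots of vectors are taken componentwise. The symbol $\circ$ denotes the Hadamard product and $\dagger$ the pseudoinverse. Unless stated otherwise, $\Sigma\succ0$.*

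### 1.1 The Cross Moment Model

The CMM model of Mishra, Natarajan, Tao and Teo [15] uses the distribution that maximizes $\mathbb E(\max_i\tilde u_i)$ among all distributions with the given two moments. Ahipasaoglu, Li and Natarajan [3, Theorems 1 and 6] proved that this maximum equals
$$Z^*=\max_{x\in\Delta_{n-1}}f(x),\qquad f(x)=\mu^Tx+\operatorname{trace}\Big(\big(\Sigma^{1/2}S(x)\Sigma^{1/2}\big)^{1/2}\Big),\tag{1}$$
where $S(x)=\operatorname{Diag}(x)-xx^T$. They also proved that the maximizer $x^*$ is unique and strictly positive, and that it is the vector of choice probabilities. A gradient of $f$ costs one eigendecomposition and a few matrix products.

Their convergence result [3, Theorem 7] concerns projected gradient ascent with Armijo search. It gives a linear rate when $\|x^0-x^*\|_2\le\gamma x^*_{\min}$, where $\gamma<1$ and $x^*_{\min}=\min_ix_i^*\le1/n$. For fixed $\Sigma$, the contraction factor in that theorem tends to one as $x^*_{\min}$ tends to zero. No bound is given on the time needed to reach the neighborhood. We know of no stronger rate for a first order method on (1).

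Our bounds use the quantities
$$\sigma^2=\min\{v^T\Sigma v: e^Tv=0,\ \|v\|_2=1\},\qquad \delta^2=\max_{i,j}\operatorname{Var}(\tilde u_i-\tilde u_j),\qquad \kappa=\frac{\delta^2}{\sigma^2}.$$
They depend only on utility differences, and $2\le\kappa\le2\operatorname{cond}(\Sigma)$. In a factor model with bounded variances and idiosyncratic variances bounded away from zero, $\kappa$ stays bounded even when $\operatorname{cond}(\Sigma)$ grows with $n$.

### 1.2 Related First Order Methods

Replacing $S(x)$ by $\operatorname{Diag}(x)$ and setting $\mu=0$ in (1) gives, up to scaling, the Bures projection of $\Sigma$ onto the diagonal matrices. For this problem, Brahmachari, Rubboli and Tomamichel [7] proved that a fixed point iteration converges globally at the rate $1-\operatorname{cond}(\Sigma)^{-3/2}$. Afham [1] obtained the same rate for more general projections, and Rush [16] proved global convergence of a related multiplicative update. Chu and Li [9] give unaccelerated linear rates for multiplicative updates on log-homogeneous objectives under a two-sided Hessian condition. These results do not cover the linear term and the centering in (1).

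Bauschke, Bolte and Teboulle [6] and Lu, Freund and Nesterov [14] analyze objectives whose Hessian is comparable to that of a reference function. Under such a smoothness assumption alone, acceleration is impossible in general (Dragomir et al. [11]), even for the entropy on the simplex (Aguirre and Ostrovskii [2]). The accelerated rates of Hanzely, Richtárik and Xiao [12] and Scieur [17] therefore involve an additional geometric quantity, which is assumed bounded or measured during the run. For the CMM model we prove the required inequality along the whole trajectory.

The contributions and the organization of the paper are as follows:

(a) In Section 2, we extend the perturbation function to the positive orthant. We prove monotonicity and convexity properties of its partial derivatives, and show that its curvature is within a factor $5\sqrt\kappa$ of an explicit diagonal matrix. The order $\sqrt\kappa$ is sharp.

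(b) In Section 3, we deduce that mirror ascent converges at the rate $1-1/(5\sqrt\kappa)$ from every interior point.

(c) In Section 4, we prove the main result, Theorem 4. After a one-dimensional search, an accelerated method converges at the rate $1-\Omega(\kappa^{-1/4}/\log^2\kappa)$, independently of $n$ and $\mu$. We also obtain a sublinear bound for singular covariance matrices.

We count gradient evaluations. Each iteration also solves one monotone scalar equation, which we assume is done exactly.

## 2 An Extension of the Perturbation Function

Throughout, let
$$\ell=\frac{2\sigma}5,\qquad L=2\delta,\qquad \tau=\frac\ell L=\frac1{5\sqrt\kappa}.$$

### 2.1 The Extension and Its Derivatives

For $w>0$, put $W=e^Tw$, $a_i=\Sigma^{1/2}(e_i-w/W)$ and $T=\sum_iw_ia_ia_i^T$. Define
$$F(w)=\operatorname{trace}(T^{1/2})+3\delta\sqrt W,\qquad h=\nabla F,\qquad H=-\nabla^2F.$$
On the simplex, $T=\Sigma^{1/2}S(w)\Sigma^{1/2}$, so $f(x)=\mu^Tx+F(x)-3\delta$. The term $3\delta\sqrt W$ does not affect problem (1). Its purpose is to fix the signs of the higher derivatives.

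The vectors $a_i$ span the fixed subspace $\Sigma^{1/2}\{v:e^Tv=0\}$, on which $T$ is positive definite. Hence $F$ is smooth. We have $\sum_iw_ia_i=0$ and $\partial_ka_i=-a_k/W$, so $\partial_kT=a_ka_k^T$ and
$$h_i(w)=\tfrac12a_i^T(T^{1/2})^\dagger a_i+\tfrac32\delta W^{-1/2}.\tag{2}$$
Thus $h$ costs the same to evaluate as the gradient in [3]. Note also that $\|a_i-a_j\|_2\le\delta$, and therefore $\|a_i\|_2\le\delta$.

For $s>0$, define the matrix $K=K(s)$ by
$$K_{ij}=W^{-1}+a_i^T(s^2I+T)^{-1}a_j .$$

**Lemma 1.** *For $w>0$,*
$$H_{ij}=\frac1\pi\int_0^\infty\big(K_{ij}^2-W^{-2}\big)\,ds+\frac34\delta W^{-3/2},\tag{3}$$
$$\partial_j\partial_kh_i=\frac2\pi\int_0^\infty\big(K_{ij}K_{jk}K_{ki}-W^{-3}\big)\,ds+\frac98\delta W^{-5/2}.\tag{4}$$
*If $W=1$, then*
$$K\succeq ee^T,\qquad K_{ij}\ge1-\frac{\delta^2}{4s^2},\qquad K\succeq E:=\operatorname{Diag}\Big(\frac{\sigma^2}{s^2+\sigma^2w_i}\Big).\tag{5}$$

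**Proof:** Since $\int_0^\infty(s^2+t)^{-1}ds=\pi/(2\sqrt t)$, the first term of (2) equals $\pi^{-1}\int_0^\infty(K_{ii}-W^{-1})\,ds$. The formulas for $\partial_ka_i$ and $\partial_kT$ give $\partial_kK_{ij}=-K_{ik}K_{kj}$. Also $K_{ij}-W^{-1}=O((1+s^2)^{-1})$, locally uniformly in $w$. We may therefore differentiate under the integral, which gives (3) and (4).

Let $W=1$. The first inequality in (5) is immediate. The second follows from polarization:
$$4a_i^T(s^2I+T)^{-1}a_j\ge-(a_i-a_j)^T(s^2I+T)^{-1}(a_i-a_j)\ge-\delta^2/s^2.$$

For the third, fix $v\in\mathbb R^n$ and put
$$\xi=(s^2I+T)^{-1}\sum_jv_ja_j,\qquad u_i=(Kv)_i=e^Tv+a_i^T\xi,\qquad \zeta_i=v_i-w_iu_i.$$
Using $\sum_iw_ia_i=0$, we find $e^T\zeta=0$ and $\Sigma^{1/2}\zeta=\sum_i\zeta_ia_i=s^2\xi$. Hence $\zeta^Tu=s^2\|\xi\|_2^2\ge\sigma^2\|\zeta\|_2^2/s^2$, and
$$v^TKv=\sum_iw_iu_i^2+\zeta^Tu\ge\sum_i\Big(w_iu_i^2+\frac{\sigma^2\zeta_i^2}{s^2}\Big)\ge\sum_i\frac{v_i^2}{w_i+s^2/\sigma^2}.$$
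The last step is the Cauchy–Schwarz inequality applied to $v_i=w_iu_i+\zeta_i$. ■

### 2.2 Monotonicity and Curvature

**Theorem 1.** *For every $w>0$ and every $i$:*

*(a) $h(tw)=t^{-1/2}h(w)$ for all $t>0$.*

*(b) For every $v\ge0$, the function $t\mapsto h_i(w+tv)$ is nonincreasing and convex on $[0,\infty)$. In particular, $H(w)$ has nonnegative entries.*

*(c) $\ell\le\sqrt{w_i}\,h_i(w)\le L$.*

*(d) $\frac\ell2\operatorname{Diag}(w)^{-3/2}\preceq H(w)\preceq\operatorname{Diag}\big(\frac{h_i(w)}{2w_i}\big)\preceq\frac L2\operatorname{Diag}(w)^{-3/2}$.*

**Proof:** The function $F$ is homogeneous of degree $1/2$. This gives (a) and the Euler identity $H(w)w=h(w)/2$. It also lets us assume $W=1$ when bounding derivatives.

Any function with $\varphi(s)\ge1-\delta^2/(4s^2)$ satisfies $\varphi^2-1\ge-\min\{1,\delta^2/(2s^2)\}$, and so
$$\int_0^\infty(\varphi^2-1)\,ds\ge-\sqrt2\,\delta.\tag{6}$$
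Taking $\varphi=K_{ij}$ in (3) gives $H_{ij}\ge(3/4-\sqrt2/\pi)\delta>0$. Next let $v\in\Delta_{n-1}$. Since $K\succeq ee^T$,
$$\sum_{j,k}v_jv_kK_{ij}K_{jk}K_{ki}\ge\Big(\sum_jv_jK_{ij}\Big)^2 .$$
Apply (6) with $\varphi=\sum_jv_jK_{ij}$. By (4), the second derivative of $h_i$ along $v$ is at least $(9/8-2\sqrt2/\pi)\delta>0$. This proves (b).

From $w_ia_ia_i^T\preceq T$ we get $a_i^TT^\dagger a_i\le1/w_i$. The Cauchy–Schwarz inequality then gives $a_i^T(T^{1/2})^\dagger a_i\le\delta/\sqrt{w_i}$, so (2) yields the upper bound in (c). The upper bounds in (d) follow from the Euler identity and Lemma 5 in the Appendix.

By (5) and the Schur product theorem, $K\circ K\succeq E^2$ and $K\circ K\succeq ee^T$. In (3), use the first inequality for $s\le\sigma$ and the second for $s>\sigma$. This gives
$$H\succeq\frac1\pi\int_0^\sigma E^2\,ds+\Big(\frac{3\delta}4-\frac\sigma\pi\Big)ee^T\succeq\frac1\pi\int_0^\sigma E^2\,ds.$$
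Substituting $s=\sigma\sqrt{w_i}\,t$ and using $w_i\le1$, the $i$th diagonal entry on the right is at least
$$\frac{\sigma}{\pi w_i^{3/2}}\int_0^1\frac{dt}{(1+t^2)^2}=\Big(\frac18+\frac1{4\pi}\Big)\frac{\sigma}{w_i^{3/2}}\ge\frac{\ell}{2w_i^{3/2}}.$$
This completes (d). Finally $h_i=2(Hw)_i\ge2H_{ii}w_i\ge\ell/\sqrt{w_i}$, which completes (c). ■

We record two consequences. Parts (a) and (b) give
$$u\ge tw\quad\Longrightarrow\quad h(u)\le t^{-1/2}h(w).\tag{7}$$
Next, denote the Bregman divergences of $-F$ and of $-2\sum_i\sqrt{w_i}$ by
$$D(u,w)=F(w)+h(w)^T(u-w)-F(u),\qquad d(u,w)=\sum_i\frac{(\sqrt{u_i}-\sqrt{w_i})^2}{\sqrt{w_i}}.$$
Integrating (d) along a segment gives
$$\ell\,d(u,w)\le D(u,w)\le L\,d(u,w).\tag{8}$$

**Remark 1.** The ratio $L/\ell=5\sqrt\kappa$ has the best possible order. Take $n=4$, $v_1=\frac12(1,1,-1,-1)^T$, $v_2=\frac12(1,-1,1,-1)^T$ and $\Sigma=\varepsilon^2I+(1-\varepsilon^2)v_1v_1^T$ with $0<\varepsilon\le1$. Then $\kappa=1+\varepsilon^{-2}$. At $w=e/4$, the matrix $K-ee^T$ has eigenvalue $g_1=1/(s^2+1/4)\le4$ on $v_1$, and eigenvalue $g_2=\varepsilon^2/(s^2+\varepsilon^2/4)$ on the orthogonal complement of $e$ and $v_1$. By (3),
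$$v_1^THv_1\ge\frac1\pi\int_0^\infty2g_1\,ds=2,\qquad v_2^THv_2=\frac1\pi\int_0^\infty\Big(2g_2+\frac{g_1g_2}2\Big)ds\le4\varepsilon.$$
Every diagonal quadratic form takes the same value at the tangent directions $v_1$ and $v_2$. So no diagonal scaling brings the curvature ratio below $1/(2\varepsilon)\ge\sqrt\kappa/3$.

## 3 Implications of the Curvature Bounds

Adding a constant to all mean utilities does not change $x^*$. After relabeling, we assume from now on that $\mu_1=\max_i\mu_i=0$.

### 3.1 The Multiplier of the Simplex Constraint

For $\lambda>0$, let $f_\lambda(w)=F(w)-\sum_i(\lambda-\mu_i)w_i$.

**Lemma 2.**

*(a) The function $f_\lambda$ has a unique maximizer $w(\lambda)>0$, and $\ell\le(\lambda-\mu_i)\sqrt{w_i(\lambda)}\le L$ for all $i$.*

*(b) $x^*=w(\lambda^*)$ for some $\lambda^*\in[\delta,L\sqrt n]$.*

*(c) The sum $e^Tw(\lambda)$ is decreasing in $\lambda$, and for $0<\lambda\le L\sqrt n$,*
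$$|e^Tw(\lambda)-1|\ge\frac{2\tau^2}n\,|\ln\lambda-\ln\lambda^*|.$$

**Proof:**

(a) The function $F$ extends continuously to the closed orthant, and $F(w)=2h(w)^Tw\le2L\sum_i\sqrt{w_i}$. So a maximizer exists there. By Theorem 1(c), $f_\lambda$ has slope $+\infty$ in the direction $e$ at every boundary point, so the maximizer is positive. It is unique by Theorem 1(d). It satisfies $h(w(\lambda))=\lambda e-\mu$, and Theorem 1(c) gives the bounds.

(b) Since $x^*>0$, we have $\mu+h(x^*)=\lambda^*e$ for some $\lambda^*$. By (2), $\lambda^*=h_1(x^*)\ge\delta$. An index with $x_i^*\ge1/n$ gives $\lambda^*\le h_i(x^*)\le L\sqrt n$.

(c) The implicit function theorem gives $w'(\lambda)=-H^{-1}e$. By Theorem 1(d) and $h_1(w(\lambda))=\lambda$,
$$-\frac{\mathrm d\,(e^Tw)}{\mathrm d\ln\lambda}=\lambda\,e^TH^{-1}e\ge2w_1(\lambda)\ge\frac{2\ell^2}{\lambda^2}.$$
The right side is at least $2\tau^2/n$ when $\lambda\le L\sqrt n$. ■

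### 3.2 Global Linear Convergence of Mirror Ascent

Consider the iteration
$$x_i^{k+1}=L^2\Big(\frac L{\sqrt{x_i^k}}-h_i(x^k)-\mu_i+\lambda_k\Big)^{-2},\tag{9}$$
where $\lambda_k$ is the unique number for which all the brackets are positive and $e^Tx^{k+1}=1$. It needs no line search and no knowledge of $\sigma$. Given (8), its analysis is that of Lu, Freund and Nesterov [14].

**Theorem 2.** *For every strictly positive $x^0\in\Delta_{n-1}$ and every $k\ge1$, the iteration (9) satisfies*
$$Z^*-f(x^k)+L\,d(x^*,x^k)\le L\Big(1-\frac1{5\sqrt\kappa}\Big)^kd(x^*,x^0).$$
*If $x^0=e/n$, then $d(x^*,x^0)\le2\sqrt n$.*

**Proof:** Let $g=\mu+h(x^k)$. The point $x^{k+1}$ maximizes $g^Tu-L\,d(u,x^k)$ over the simplex. Lemma 6 in the Appendix gives
$$g^T(x^*-x^{k+1})\le L\big[d(x^*,x^k)-d(x^*,x^{k+1})-d(x^{k+1},x^k)\big].$$
By (8),
$$Z^*-f(x^{k+1})\le g^T(x^*-x^{k+1})-\ell\,d(x^*,x^k)+L\,d(x^{k+1},x^k).$$
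Together these give $Z^*-f(x^{k+1})+L\,d(x^*,x^{k+1})\le(1-\tau)L\,d(x^*,x^k)$, and the first claim follows by induction. For the second, $d(x^*,e/n)=\sqrt n\,\|\sqrt{x^*}-\sqrt{e/n}\|_2^2\le2\sqrt n$. ■

## 4 Calculating the Choice Probabilities with Acceleration

### 4.1 The Accelerated Algorithm

The method is the three-sequence scheme of Auslender and Teboulle [5], with a weighted entropy, a term that exploits strong concavity, and a lower bound on the iterates. Its parameters are
$$N=\lceil250\ln(1/\tau)\rceil,\qquad\theta=\frac{\sqrt\tau}{N^2},\qquad\beta=1-\theta,\qquad\eta=\frac{2\theta}\tau.\tag{10}$$
Thus $1/\theta=O(\kappa^{1/4}\log^2\kappa)$. The input is a short interval for the multiplier, and Section 4.4 shows how to find it.

**Algorithm 1: Accelerated multiplicative ascent**

**Input:** An interval $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-\le\lambda_+\le(1+\sqrt\tau)\lambda_-$.

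**Initialize:** $c_i=\lambda_--\mu_i$, $\ \overline w_i=L^2/c_i^2$, $\ \underline w=\tau^2\overline w/4$, $\ x^0=\overline w$, $\ z^0=\underline w$.

**For** $k=0,1,2,\dots$:

1. Set $y^k=\beta x^k+\theta z^k$ and $\bar y^k=\min\{y^k,\overline w\}$. Evaluate $h(y^k)$.
2. Set $z_i^{k+1}=\max\{\underline w_i,\ z_i^k\exp(r_i^k)\}$, where
$$r_i^k=\theta\ln\frac{\bar y_i^k}{z_i^k}+\eta\,\frac{\mu_i+h_i(y^k)-\lambda_k}{c_i}.$$
Choose $\lambda_k\in\Lambda$ so that $e^Tz^{k+1}=1$. If this sum exceeds one throughout $\Lambda$, take $\lambda_k=\lambda_+$. If it is below one throughout $\Lambda$, take $\lambda_k=\lambda_-$.
3. Set $x^{k+1}=\beta x^k+\theta z^{k+1}$.

All iterates are at least $\underline w$, but they need not lie in the simplex. By Lemma 2(a), $\underline w\le w(\lambda)\le\overline w$ for every $\lambda\in\Lambda$.

### 4.2 Stability of the Iterates

The obstacle to acceleration is that $z_i^k$ can be much larger than $y_i^k$. The bound in Theorem 1(d) is then too weak to justify the step in $z$. We use Theorem 1(b) to show that a coordinate with a strongly negative partial derivative has already reached its lower bound and does not move. The curvature on the remaining coordinates is then small enough. Related structure has been used before: nonnegativity in accelerated packing solvers [4], and log-convexity of partial derivatives in unaccelerated multiplicative methods [10, 18].

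Put
$$\alpha=\frac1{5N},\qquad q_i^k=\eta\,\frac{h_i(y^k)-c_i}{c_i}.$$
Extend the sequences to $k<0$ by $z^k=\underline w$, $x^k=\underline w+\beta^k(\overline w-\underline w)$ and $y^k=x^{k+1}$. The recursions for $x$ and $y$ then hold for all integers $k$. For $k<0$ we have $y^k\ge\overline w$, so $q^k\le0$ by Theorem 1(c). The numerical inequalities that we need are collected in Lemma 7 in the Appendix.

**Lemma 3.** *For every $k\ge0$ and every $i$:*

*(a) $q_i^k\le\alpha$ and $x^k\ge\beta y^{k-2}$.*

*(b) If $q_i^k<-1/4$, then $z_i^{k+1}=z_i^k=\underline w_i$.*

*(c) $\frac23z^k\le z^{k+1}\le\exp(2\alpha)z^k$.*

**Proof:** Statement (c) is trivial at negative indices. Fix $k\ge0$ and assume (c) at all indices below $k$.

*Step 1: Bounds on the iterates.* Let $0\le j<k$. If $z_i^j\ge\overline w_i/\theta$, then $y_i^j\ge\overline w_i$. In that case $h_i(y^j)\le c_i$ and $\bar y_i^j\le z_i^j$, so $r_i^j\le0$ and $z_i^{j+1}\le z_i^j$. Otherwise (c) gives $z_i^{j+1}\le2\overline w_i/\theta$. By induction and Lemma 7(a),
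$$z^j\le2\overline w/\theta\le\exp(N/20)\,\underline w\qquad(j\le k).\tag{11}$$
Consequently $|\ln(\bar y_i^j/z_i^j)|\le N/20$. Also $0\le\lambda_j-\lambda_-\le\sqrt\tau\,c_i$. By Lemma 7(b),
$$|r_i^j-q_i^j|\le\alpha/4\qquad(0\le j\le k).\tag{12}$$
For $j\le k$, the lower bound in (c) gives
$$\begin{aligned}y^j&=\beta^2x^{j-1}+\theta(1+\beta)z^j\ge\beta y^{j-1},\\ x^j&=\beta^2x^{j-2}+\theta(\beta z^{j-1}+z^j)\ge\beta y^{j-2},\end{aligned}\tag{13}$$
where the second line uses $\frac23+\frac49\ge1$.

*Step 2: Proof of (a).* Suppose that $q_i^j>\alpha$ for some $j\le k$. For $0\le t\le N^2$, (7), (13) and Lemma 7(c) give
$$\eta+q_i^{j-t}\ge\beta^{t/2}(\eta+q_i^j)\ge\eta+\tfrac34\alpha.$$
Since $q\le0$ at negative indices, $j\ge N^2$. By (12), $r_i^{j-t}\ge\alpha/2$ for $1\le t\le N^2$. Hence $z_i^j\ge\exp(N/10)\,\underline w_i$, which contradicts (11). So $q_i^j\le\alpha$ for all $j\le k$. With (13), this proves (a).

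*Step 3: Proof of (b).* Write $x^{k-N}=b+U$, where
$$b=\beta^Nx^{k-2N},\qquad U=\theta\sum_{t=0}^{N-1}\beta^tz^{k-N-t}.$$
The upper bound in (c) gives
$$x^k-\beta^Nx^{k-N}=\theta\sum_{t=0}^{N-1}\beta^tz^{k-t}\le\exp(2/5)\,U\le\tfrac32U.$$
It also gives $U\ge N\beta^N\exp(-4/5)\,\theta z^k\ge2\theta z^k$, since $N\ge400$ and $\beta^N\ge1/2$. Therefore $y^k\le x^k+\theta z^k\le b+3U$. By Theorem 1(b),
$$h(x^{k-N})\le\tfrac23h(b)+\tfrac13h(b+3U)\le\tfrac23h(b)+\tfrac13h(y^k).$$

Now $b\ge\beta^{N+1}y^{k-2N-2}$ by (13), and $y^j\ge\beta^Nx^{k-N}$ for $k-N\le j<k$. For these $j$, (7) and Step 2 give
$$\eta+q_i^j\le\beta^{-N-1}\Big(\eta+\tfrac23\alpha+\tfrac13q_i^k\Big).$$
The bracket is at most $\eta+\alpha$, so Lemma 7(d) yields $q_i^j\le\alpha+q_i^k/3$.

Suppose that $q_i^k<-1/4$. Then (12) gives $r_i^j\le\frac54\alpha-\frac1{12}\le-\frac1{20}$ for $\max\{0,k-N\}\le j<k$. If $k\ge N$, these $N$ steps and (11) force $z_i^k=\underline w_i$. If $k<N$, the same conclusion follows from $z^0=\underline w$. Since $r_i^k<0$ as well, $z_i^{k+1}=\underline w_i$.

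*Step 4: Proof of (c).* By (a) and (12), $r_i^k\le2\alpha$, which gives the upper bound. If $q_i^k\ge-1/4$, then $r_i^k\ge-\frac14-\frac\alpha4>\ln\frac23$. Otherwise $z_i^{k+1}=z_i^k$ by (b). This closes the induction. ■

Let $B$ be the weighted relative entropy
$$B(u,v)=\sum_ic_i\Big(u_i\ln\frac{u_i}{v_i}-u_i+v_i\Big).$$
The next lemma takes the place of the triangle scaling assumption of [12].

**Lemma 4.** *For every $k\ge0$, $\ D(x^{k+1},y^k)\le\frac\tau3B(z^{k+1},z^k)$.*

**Proof:** Put $b=\beta x^k$, $v=z^{k+1}-z^k$ and $\rho=h(b)-h(y^k)\ge0$. Lemma 3(a) gives $b\ge\beta^2y^{k-2}$. Hence $\eta h_i(b)/c_i\le\beta^{-1}(\eta+\alpha)\le\eta+2\alpha$, by (7) and Lemma 7(d). If $v_i\ne0$, then $q_i^k\ge-1/4$ by Lemma 3(b), and so
$$\rho_i\le\Big(\frac14+2\alpha\Big)\frac{c_i}\eta\le\frac{c_i}{3\eta}.$$

Let $u$ lie on the segment from $z^k$ to $z^{k+1}$, so that $0<u\le2z^k$. Using convexity, monotonicity and convexity again from Theorem 1(b),
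$$\theta H(b+\theta u)u\le h(b)-h(b+\theta u)\le h(b)-h(b+2\theta z^k)\le2\rho.$$
Lemma 5 and $\theta/\eta=\tau/2$ now give
$$\theta^2v^TH(b+\theta u)v\le2\theta\sum_i\frac{\rho_iv_i^2}{u_i}\le\frac\tau3\sum_i\frac{c_iv_i^2}{u_i}.$$
Since $y^k=b+\theta z^k$ and $x^{k+1}=b+\theta z^{k+1}$, integrating twice along the segment proves the lemma. ■

### 4.3 Linear Convergence of the Algorithm

**Theorem 3.** *Suppose that either $\Lambda=\{\hat\lambda\}$, or $\lambda^*\in\Lambda$ and $\hat\lambda=\lambda^*$. Let $\hat w=w(\hat\lambda)$. Then Algorithm 1 satisfies, for every $k\ge0$,*
$$d(x^k,\hat w)\le\frac6{\tau^2}(1-\theta)^k\sum_i\sqrt{\hat w_i}.$$

**Proof:** Define
$$\mathcal E_k=D(x^k,\hat w)+\frac\tau2B(\hat w,z^k).$$
We show that $\mathcal E_{k+1}\le\beta\mathcal E_k$. Drop the index $k$, and mark the next iterates with $+$. Put $g=\nabla f_{\lambda_k}(y)$ and $\hat g=\nabla f_{\hat\lambda}(y)$.

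We have $D(u,\hat w)=f_{\hat\lambda}(\hat w)-f_{\hat\lambda}(u)$. The function $u\mapsto f_{\hat\lambda}(u)+D(u,y)$ is affine with gradient $\hat g$. Evaluating it at $x^+=\beta x+\theta z^+$ gives
$$D(x^+,\hat w)=\beta D(x,\hat w)-\beta D(x,y)-\theta D(\hat w,y)+D(x^+,y)+\theta\hat g^T(\hat w-z^+).\tag{14}$$

Next, $(\lambda_k-\hat\lambda)(e^Tz^+-e^T\hat w)\ge0$. This is trivial when $\Lambda$ is a point. In the other case it follows from $e^T\hat w=1$ and the choice of $\lambda_k$. Hence $\hat g^T(\hat w-z^+)\le g^T(\hat w-z^+)$.

The point $z^+$ maximizes $\theta g^Tu-\frac\tau2[\theta B(u,\bar y)+\beta B(u,z)]$ over $u\ge\underline w$. By Lemma 6, after dropping a nonpositive term,
$$\theta g^T(\hat w-z^+)\le\frac\tau2\Big[\theta B(\hat w,\bar y)+\beta B(\hat w,z)-B(\hat w,z^+)-\beta B(z^+,z)\Big].\tag{15}$$

Moreover,
$$D(\hat w,y)\ge\ell\,d(\hat w,y)\ge\ell\,d(\hat w,\bar y)\ge\frac\tau2B(\hat w,\bar y).\tag{16}$$
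The second inequality holds because $\hat w\le\overline w$ and the $i$th term of $d(\hat w,y)$ increases with $y_i$ for $y_i\ge\hat w_i$. The third compares second derivatives: $\frac\ell2t^{-3/2}\ge\frac\tau2c_i/t$ for $0<t\le\overline w_i$.

Insert (15), (16) and Lemma 4 into (14). Since $\tau/3\le\beta\tau/2$, we obtain $\mathcal E_{k+1}\le\beta\mathcal E_k$.

It remains to bound $\mathcal E_0$. As $F$ is increasing and $h(\hat w)\le2c$, we have $D(\overline w,\hat w)\le2c^T\overline w$. Also $\frac\tau2B(\hat w,\underline w)\le\tau\ln(2/\tau)\,c^T\overline w\le c^T\overline w$. Thus
$$\mathcal E_0\le3c^T\overline w=3L\sum_i\sqrt{\overline w_i}\le\frac{6L}\tau\sum_i\sqrt{\hat w_i}.$$
The theorem follows from $\ell\,d(x^k,\hat w)\le\mathcal E_k$. ■

### 4.4 Locating the Multiplier

We can now prove the main result.

**Theorem 4.** *Let $\Sigma\succ0$ and let $\mu$ be arbitrary. An input interval for Algorithm 1 that contains $\lambda^*$ can be found with $O(\theta^{-1}\log^2(n\kappa))$ gradient evaluations. Run Algorithm 1 on this interval. If $\epsilon\in(0,1)$ and $k\ge\theta^{-1}\ln(9600\,n\kappa/\epsilon^2)$, then $p=x^k/e^Tx^k$ satisfies*
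$$\|p-x^*\|_1\le\epsilon,\qquad Z^*-f(p)\le\frac{\delta\epsilon^2}2,\qquad\Big|\sqrt{p_i/x_i^*}-1\Big|\le\frac{\epsilon}{2(x_i^*)^{1/4}}\quad\text{for all } i.$$
*The total number of gradient evaluations is*
$$O\Big(\kappa^{1/4}\log^2\kappa\,\big[\log^2(n\kappa)+\log(1/\epsilon)\big]\Big),$$
*with an absolute implied constant.*

**Proof:** *Step 1: Bisection.* Let $\gamma=\sqrt\tau/6$. We bisect on $\ln\lambda$, starting from $[\ln\delta,\ln(L\sqrt n)]$. At each midpoint, run Algorithm 1 with $\Lambda=\{\lambda\}$. Since $\lambda\ge\delta$, Lemma 2(a) gives $w_i(\lambda)\le4$. Hence $\|\sqrt{w(\lambda)}\|_2\le2\sqrt n$, and by Theorem 3,
$$\big\|\sqrt{x^k}-\sqrt{w(\lambda)}\big\|_2^2\le2\,d(x^k,w(\lambda))\le24\,n\tau^{-2}\beta^k.$$
So a predetermined number $k=O(\theta^{-1}\log(n\kappa))$ of iterations ensures $|e^Tx^k-e^Tw(\lambda)|\le\tau^2\gamma/n$. Keep the upper half of the interval if $e^Tx^k>1$, and the lower half otherwise.

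By Lemma 2(c), this decision is correct whenever $|\ln\lambda-\ln\lambda^*|>\gamma$. Therefore $\ln\lambda^*$ always stays within distance $\gamma$ of the current interval. After $O(\log(n\kappa))$ rounds the interval has length at most $\gamma$. Enlarge it by $\gamma$ on each side and exponentiate. The resulting interval contains $\lambda^*$, and $\lambda_+/\lambda_-\le\exp(3\gamma)\le1+\sqrt\tau$.

*Step 2: The final run.* Theorem 3 gives
$$d(x^k,x^*)\le150\,\kappa\sqrt n\,\beta^k\le\frac{\epsilon^2}{64\sqrt n}.$$
Let $W=e^Tx^k$. Then $|\sqrt W-1|\le\|\sqrt{x^k}-\sqrt{x^*}\|_2\le d(x^k,x^*)^{1/2}\le1/2$, and
$$\sqrt p-\sqrt{x^*}=W^{-1/2}\Big[\big(\sqrt{x^k}-\sqrt{x^*}\big)+(1-\sqrt W)\sqrt{x^*}\Big].$$
Apply the triangle inequality in the Euclidean norm with weights $1/\sqrt{x_i^*}$. Since $\sum_i\sqrt{x_i^*}\le\sqrt n$,
$$d(p,x^*)\le4(1+n^{1/4})^2d(x^k,x^*)\le\epsilon^2/4.$$
The three bounds now follow, in order, from
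$$\|p-x^*\|_1\le2\|\sqrt p-\sqrt{x^*}\|_2\le2\,d(p,x^*)^{1/2},$$
$$Z^*-f(p)=D(p,x^*)\le L\,d(p,x^*),$$
$$d(p,x^*)=\sum_i\sqrt{x_i^*}\Big(\sqrt{p_i/x_i^*}-1\Big)^2.\qquad■$$

The smallest choice probability plays no role in the first two bounds. By the third, even a prescribed relative error in every coordinate costs only $O(\theta^{-1}\log(1/x^*_{\min}))$ further iterations.

Problem (1) is also defined for singular $\Sigma$, and Theorem 4 gives a sublinear rate in that case.

**Corollary 1.** *Let $\Sigma\succeq0$ with $\delta>0$, and let $\epsilon\in(0,1)$. A point $p\in\Delta_{n-1}$ with $\max f-f(p)\le\epsilon\delta\sqrt n$ can be found with $O(\epsilon^{-1/2}\log^4(n/\epsilon))$ gradient evaluations for a regularized covariance matrix.*

**Proof:** Put $t=\epsilon\delta/2$ and $\Sigma'=\Sigma+t^2I$, and mark the corresponding quantities with a prime. Then $\delta'^2\le\frac32\delta^2$ and $\kappa'\le6/\epsilon^2$. The trace term of $f'$ is the nuclear norm of the block matrix $[\,S^{1/2}\Sigma^{1/2},\ tS^{1/2}\,]$, where $S=S(x)$. Since $\operatorname{trace}(S^{1/2})\le\sqrt n$, we have $f\le f'\le f+t\sqrt n$. Theorem 4 applied to $\Sigma'$ gives $\max f-f(p)\le t\sqrt n+\delta'\epsilon^2/2\le\epsilon\delta\sqrt n$. ■

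**Remark 2.** The Bures projection of a real matrix $\Sigma\succ0$ onto the diagonal matrices maximizes $F_0(w)-\frac12e^Tw$, where $F_0(w)=\operatorname{trace}\big((\Sigma^{1/2}\operatorname{Diag}(w)\Sigma^{1/2})^{1/2}\big)$. For $F_0$, formulas (3) and (4) hold with $K=(\operatorname{Diag}(w)+s^2\Sigma^{-1})^{-1}$ and with all terms containing $W$ deleted. Take $\sigma^2=\lambda_{\min}(\Sigma)$ and $\delta^2=\max_i\Sigma_{ii}$. Then $K\succeq E$, Theorem 1(b) is immediate from these formulas, and the other parts of Theorem 1 follow as before with $a_i=\Sigma^{1/2}e_i$. For a one-point interval, the proof of Theorem 3 uses only Theorem 1 and $\tau\le1/5$, so it applies with $\mu=0$ and $\Lambda=\{1/2\}$. This lowers the exponent of the condition number from the $3/2$ of [1, 7] to $1/4$ in the real diagonal case, up to logarithmic factors.

## 5 Conclusion

For every positive definite covariance matrix, the CMM choice probabilities can be computed at a global linear rate that does not depend on the number of alternatives or on their mean utilities. Mirror ascent gains a digit of accuracy in $O(\sqrt\kappa)$ iterations. After its initial search, the accelerated method does so in $O(\kappa^{1/4}\log^2\kappa)$ iterations.

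Up to logarithms, the latter is the square root of the curvature ratio that Remark 1 shows to be unavoidable under diagonal scaling. We have not proved a lower bound for arbitrary first order methods. The constants in (10) were chosen to keep the proofs short, and for moderate $\kappa$ the bound of Theorem 2 is the smaller one. We report no computational experiments, and a practical choice of $\theta$ remains to be studied.

## Appendix: Lemmas for Sections 2, 3 and 4

The first lemma is the diagonal bound used by Lee and Seung [13].

**Lemma 5.** *If $A$ is symmetric with nonnegative entries and $u>0$, then $A\preceq\operatorname{Diag}\big((Au)_i/u_i\big)$.*

**Proof:** At a vector $v$, the two quadratic forms differ by $\frac12\sum_{i,j}A_{ij}u_iu_j(v_i/u_i-v_j/u_j)^2\ge0$. ■

The second is the three-point inequality of Chen and Teboulle [8].

**Lemma 6.** *Let $\psi$ be convex with Bregman divergence $D_\psi$, and let $\phi+\psi$ be affine. Suppose that $u^+$ maximizes $\phi$ over a convex set $C$ and that $\psi$ is differentiable at $u^+$. Then $\phi(u)\le\phi(u^+)-D_\psi(u,u^+)$ for all $u\in C$.*

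**Proof:** We have $\phi(u)=\phi(u^+)+\nabla\phi(u^+)^T(u-u^+)-D_\psi(u,u^+)$, and the middle term is nonpositive. ■

**Lemma 7.** *Let $0<\tau\le1/5$, take the parameters in (10), and let $\alpha=1/(5N)$. Then $N\ge400$ and:*

*(a) $8/(\theta\tau^2)\le\exp(N/20)$.*

*(b) $\theta N/20+\eta\sqrt\tau\le\alpha/4$.*

*(c) $(1-\beta^{N^2/2})(\eta+\alpha)\le\alpha/4$.*

*(d) $\beta^{-N-1}\le2$ and $(\beta^{-N-1}-1)(\eta+\alpha)\le\alpha/3$.*

**Proof:** We have $N\ge250\ln5>400$, $\sqrt\tau<0.45$ and $\theta\eta=2/N^4$.

(a) Twenty times the logarithm of the left side is $20\ln8+40\ln N+50\ln(1/\tau)$. The first two terms add up to at most $0.8N$ for $N\ge400$, and the third is at most $0.2N$.

(b) The left side equals $\sqrt\tau/(20N)+2/N^2$, which is at most $1/(20N)$.

(c) By Bernoulli's inequality, the left side is at most
$$\tfrac12N^2\theta(\eta+\alpha)=N^{-2}+\tfrac12\sqrt\tau\,\alpha\le(0.0125+0.225)\,\alpha.$$

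(d) Bernoulli's inequality gives $\beta^{-N-1}\le(1-(N+1)\theta)^{-1}\le1+2N\theta\le2$. Finally, $2N\theta(\eta+\alpha)\le4/N^3+\alpha/N\le\alpha/3$. ■

## Bibliography

[1] A. Afham, *Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size*, arXiv:2609.03762 (2026).

[2] J. M. Aguirre and D. M. Ostrovskii, *Entropy-smooth convex optimization cannot be accelerated*, arXiv:2607.27476 (2026).

[3] S. D. Ahipasaoglu, X. Li, and K. Natarajan, *A convex optimization approach for computing correlated choice probabilities with many alternatives*, IEEE Transactions on Automatic Control, 64 (2019), pp. 190–205. Theorem numbers refer to the version of May 25, 2016.

[4] Z. Allen-Zhu and L. Orecchia, *Nearly linear-time packing and covering LP solvers*, Mathematical Programming, 175 (2019), pp. 307–353.

[5] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM Journal on Optimization, 16 (2006), pp. 697–725.

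[6] H. H. Bauschke, J. Bolte, and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Mathematics of Operations Research, 42 (2017), pp. 330–348.

[7] S. Brahmachari, R. Rubboli, and M. Tomamichel, *A fixed-point algorithm for matrix projections with applications in quantum information*, arXiv:2312.14615.

[8] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM Journal on Optimization, 3 (1993), pp. 538–543.

[9] C.-N. Chu and Y.-H. Li, *Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework*, arXiv:2610.16335 (2026).

[10] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, *A near-optimal algorithm for approximating the John ellipsoid*, Conference on Learning Theory, 2019.

[11] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Mathematical Programming, 194 (2022), pp. 41–83.

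[12] F. Hanzely, P. Richtárik, and L. Xiao, *Accelerated Bregman proximal gradient methods for relatively smooth convex optimization*, Computational Optimization and Applications, 79 (2021), pp. 405–440.

[13] D. D. Lee and H. S. Seung, *Algorithms for non-negative matrix factorization*, Advances in Neural Information Processing Systems 13, 2001.

[14] H. Lu, R. M. Freund, and Y. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM Journal on Optimization, 28 (2018), pp. 333–354.

[15] V. K. Mishra, K. Natarajan, H. Tao, and C.-P. Teo, *Choice prediction with semidefinite optimization when utilities are correlated*, IEEE Transactions on Automatic Control, 57 (2012), pp. 2450–2463.

[16] K. Rush, *Global convergence of multiplicative updates for the matrix mechanism: a collaborative proof with Gemini 3*, arXiv:2603.19465 (2026).

[17] D. Scieur, *ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization*, arXiv:2609.38741 (2026).

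[18] R. Zhao, *The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones*, arXiv:2207.13198 (2022).
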